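# Watermark Verification under Bounded Logit Modification: Query Bounds for Near-Optimal Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The verifier of an open-weight watermark holds the base and marked models, but the text it receives may come from a modified checkpoint. Recent work bounds the errors of the paired likelihood-ratio detector when the modification has bounded logit span. We ask how far such guarantees can be improved by changing the detector. The benchmark is $\beta^\star(\alpha)$, the smallest worst-case miss probability of any test on $N$ tokens with false-positive rate $\alpha$, under a known span budget $R$. Verifiers access the models through next-token queries, receive a bound $b\ge\beta^\star(\alpha)$, and may use false-positive rate $2\alpha$.

For every full-support model pair on $V$ tokens and every integer $1\le k\le1/\alpha$, we achieve miss probability at most $10\alpha^{-1/k}b$ under all admissible modifications, using $(NV/\alpha)^{O(k)}$ queries. For $k=1$, only prefixes of the text are queried. Our main result matches this tradeoff up to a factor $O(k)$ in miss probability and a constant in the query exponent. For every $R>0$, small $\alpha$, and sufficiently long texts, we construct a family of rank-one watermarks with $\beta^\star(\alpha)=O(k\alpha^{1/k})$ on which every verifier making at most $N^{k/50}$ additional queries has worst-case miss probability at least $0.9$. For long texts and a fixed vocabulary, coming within a factor $C$ of the benchmark therefore takes $N^{\Theta(\log(1/\alpha)/\log C)}$ additional queries whenever $\max\{100,\log(1/\alpha)\}\le C\le1/(200\alpha)$. No polynomial query budget achieves a constant factor for all $\alpha$.

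## 1 Introduction

A large language model watermark biases token probabilities so that generated text can later be recognized [3]. When the weights are public, the bias must be stored in them, and users can alter it. OpenStamp [2] stores it as a low-rank output-head update. At each prefix, this update adds a combination of green-list masks to the logits, with weights determined by the decoder state. The verifier thresholds the log-likelihood ratio (LLR) between the marked and base models.

Shekhar, Samaraweera, and Howard [1] describe a post-release modification by the span of its logit residual. They compute the exact worst-case mean and exponential moment of the LLR at one prefix, and derive a miss-probability certificate for one frozen attack. That certificate equals one in all eight of their experimental conditions, and they leave open when it becomes informative.

Their one-step bounds are exact, but they concern a fixed detector. We study the best guarantee available from any detector in the same threat model, and the number of model evaluations needed to approach it. Without modification, the LLR is optimal and can be computed from the prefixes of the text. A modified model, however, can steer generation toward prefixes where the watermark is weak. To tell whether a text was steered, the verifier may need to examine continuations that were never generated.

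Our contributions are as follows:

- We give a rank-one watermark on which every LLR threshold fails, although another test has exponentially small errors under all admissible attacks (Proposition 1).
- We construct verifiers that come within a factor $10\alpha^{-1/k}$ of any attainable miss bound on every full-support model pair, at twice the false-positive rate. They use $k-1$ nested levels of sampled continuations (Theorem 3).
- We prove that, for every $R>0$ and sufficiently long texts, a loss of order $\alpha^{-1/k}/k$ is unavoidable with $N^{k/50}$ additional black-box queries. This holds even for a uniform base model and a single green list (Theorem 4).
- We combine these bounds to determine the query exponent up to constants, for factors from $\max\{100,\log(1/\alpha)\}$ to $1/(200\alpha)$. For verifiers that query only prefixes of the text, the best factor on long texts is $\Theta(1/\alpha)$ (Corollary 5).

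Section 2 discusses earlier work, Section 3 defines the problem, and Section 4 states the results. Appendix A contains all proofs.

## 2 Related Work

**Watermark detection under modification.** Hu et al. [4] optimize a likelihood score over a total-variation neighborhood. Li et al. [5] find detection boundaries under a mixture model of human edits, and Christ et al. [6] prove robustness of a weight-embedded mark under assumptions on the attacker's knowledge. The span model that we use is from [1], which does not compare the LLR with other detectors.

**Robust tests and information projections.** Least-favorable distributions obtained by clipping go back to Huber [7] and, for density bands, Kassam [8]. Brandão et al. [9] determine error exponents against an adversary who chooses adaptively from fixed convex sets. Reverse information projection produces a score with mean at most one throughout a convex class [10–12]; our Lemma 2 is an explicit instance of this known principle. Saha and Ramdas [13] build robust test supermartingales from these ideas and study their growth rates. In our problem, the admissible set depends on the prefix, so the attacker also influences which testing problems arise later. Our comparison with the minimax test includes this effect and holds at every finite length. The capped reweighting that we use resembles boosting with bounded weights [14].

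**Query complexity.** Price et al. [15] show that $\Theta(N/\varepsilon^2)$ logit queries are needed to estimate the total variation between two autoregressive models to error $\varepsilon$. This corresponds to testing without modification. Nested simulation trades accuracy for cost in optimal stopping [16], and $k$-th-root tradeoffs between locality and approximation occur in distributed computing [17]. Our lower bound uses the coupling lemma for random systems [18, 19], whose proof we include. We know of no earlier query lower bound for approximating a minimax robust test between autoregressive models.

## 3 Model

### 3.1 Paired models and optimal detection

Fix a prompt, a vocabulary of size $V\ge2$, and a length $N$. At each prefix $x$, the base and marked models have positive next-token laws $p_x$ and $q_x\propto p_xe^{d_x}$, where $d_x$ is the watermark shift. Write $P$ for the base law on texts. Logarithms are natural.

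For a vector $r$, let $\operatorname{osc}(r)=\max_v r(v)-\min_v r(v)$. A next-token law is *admissible at $x$* if it is proportional to $q_xe^{r}$ with $\operatorname{osc}(r)\le R$. An *attack* is a law on texts whose next-token laws are all admissible. Let $\mathcal Q_R$ be the set of attacks.

A test $\varphi$ declares a text $y$ marked with probability $\varphi(y)$. Its false-positive rate (FPR) is $\mathbb E_P\varphi$. For $\alpha\in(0,1/2)$, define

$$
\beta^\star(\alpha)=\min_{\varphi:\ \mathbb E_P\varphi\le\alpha}\ \max_{Q\in\mathcal Q_R}\mathbb E_Q[1-\varphi].
$$

Compactness gives a minimizer. No detector at FPR $\alpha$ has a smaller miss bound valid for all attacks.

Our examples are *single-list pairs*. They have vocabulary $\{-1,+1\}$, a uniform base model, and $d_x(v)=s_x\mathbf 1\{v=+1\}$. This is the rank-one OpenStamp form, with the bias $s_x$ supplied by the decoder state. An attack may choose any log-odds for $+1$ in $[s_x-R,s_x+R]$.

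### 3.2 Verifier access and assumptions

A verifier receives $N,V,R,\alpha$, a number $b\in(0,1]$, and the text. A *query* at a prefix $x$ returns $p_x$ and $q_x$ exactly. The query is *off-path* if $x$ is not a prefix of the text. Queries used for calibration are counted in the same way. Randomization and computation are unrestricted.

A verifier is **$C$-competitive at level $\alpha$** if, for every $b$ and every pair with $\beta^\star(\alpha)\le b$, its FPR is at most $2\alpha$ and its miss probability is at most $Cb$ under every attack.

When $R=0$, the only attack is the marked law $Q$. Declaring marked text when $Q(y)/P(y)\ge b/\alpha$ minimizes $\mathrm{FPR}/\alpha+\mathrm{miss}/b$, and the minimum is at most $2$ when $\beta^\star(\alpha)\le b$. The LLR detector is therefore $2$-competitive at $R=0$, with no off-path queries.

## 4 Results

### 4.1 From the reference score to a projected score

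The first question is whether a sharper analysis of the LLR could suffice when $R>0$.

**Proposition 1 (Failure of every LLR threshold).** *Fix $0<R<\delta$. There is $c>0$ such that, for arbitrarily large $N$, some single-list pair with biases in $\{R/2,\delta\}$ has the following properties. One test has FPR and worst-case miss probability at most $e^{-cN}$. Under one fixed attack, every LLR threshold has FPR or miss probability at least $1-e^{-cN}$.*

The attack reverses the weak biases, and the resulting negative scores outweigh the evidence from the strong ones. A larger certification sample cannot help, because the detector itself fails.

We replace the LLR with a comparison against a nearest admissible law.

**Lemma 2 (Projection at one prefix).** *Let $\nu$ be a positive next-token law. There is $a\in[e^{-R},1]$ such that*

$$
g(v)=\min\bigl\{\max\{\nu(v),\,aq_x(v)\},\ e^Raq_x(v)\bigr\}
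$$

*sums to one. The law $g$ is admissible at $x$, and every admissible $\widetilde q$ satisfies $\mathbb E_{\widetilde q}[\nu/g]\le1$.*

For a positive law $\nu$ on texts, apply the lemma to each of its next-token laws, using the smallest valid $a$. Call the resulting attack $\Pi\nu$. Iterated conditional expectation gives

$$
\mathbb E_Q\!\left[\frac{\nu(Y)}{(\Pi\nu)(Y)}\right]\le1
\qquad\text{for every }Q\in\mathcal Q_R. \tag{1}
$$

A large ratio is thus evidence against all attacks simultaneously. For $\nu=P$, the token score $\log(g/p_x)$ is the original token LLR passed through a dead zone of width $R$.

### 4.2 From one-step projections to near-optimal verification

The projection $\Pi P$ imitates the base model one token at a time and does not plan ahead. To account for steering, we reweight $P$ toward texts that the current attack imitates well, and project again.

**Theorem 3 (Verification with nested continuations).** *For every integer $1\le k\le1/\alpha$, there is a verifier with the following guarantees on every model pair.*

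1. *Its miss probability is at most $10\alpha^{-1/k}b$ under every attack.*
2. *If $\beta^\star(\alpha)\le b$, its FPR is at most $2\alpha$.*
3. *It makes at most $(c_0NV/\alpha)^{4k}$ queries, where $c_0$ is an absolute constant. For $k=1$, none is off-path.*

The miss bound holds for any input $b$. The remaining condition concerns the base law, so a proposed $b$ can be validated by estimating the FPR from base samples. No modified checkpoint is needed, and the attack need not be frozen. The proof also allows a known budget that depends on the prefix.

For fixed $\alpha$, the case $k=1$ already preserves any exponential decay rate of $\beta^\star(\alpha)$. It uses the same model evaluations as the LLR detector.

### 4.3 A lower bound for every verifier

The next theorem shows that both the $k$-th root and the growth of the query exponent are necessary.

**Theorem 4 (The query cost of robust verification).** *Fix $0<R<\delta$. There is $c_1=c_1(R,\delta)$ with the following property. Let $k\ge1$ be an integer, put*

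$$
\pi=(64\alpha)^{1/k},\qquad b=2k\pi,
$$

*and suppose that $b\le1$ and $N\ge(c_1k/\pi)^{44}$. Then there is a finite family of single-list pairs, with biases in $\{0,R,\delta\}$, such that:*

1. *Every pair has $\beta^\star(\alpha)\le b$.*
2. *If a verifier makes at most $N^{k/50}$ off-path queries and has FPR at most $2\alpha$ on every pair in the family, then it misses with probability at least $0.9$ for some pair and some attack.*

The construction sends generation through $k+1$ stages, which we call *routers*. Each router has a hidden sign and outputs the sign of the next one. An attacker can almost force a positive router to output $+$, but gains essentially nothing at a negative router. Under the base law, the output distribution is the same for both signs. The rest of the text is unwatermarked exactly when the last output is $+$.

An optimal test can flag the rare texts on which every output is $+$. To reach an unwatermarked ending by another route, an attacker must obtain $+$ from a negative router, which has probability at most $k\pi$. These other routes are too common under the base law to be flagged as well.

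The verifier must therefore learn intermediate signs, while its queries reveal only final outputs. We show that learning one router's sign requires polynomially many of its outputs. Each of those outputs is the sign of another router, and the costs multiply.

**Corollary 5 (How many queries are needed to approach the optimal detector?).** *Fix $R>0$ and $V\ge2$. There is $N_0=N_0(R,V)$ such that, for $N\ge N_0\alpha^{-88}$, the least worst-case number of off-path queries made by a $C$-competitive verifier is:*

1. *zero, if $C\ge10/\alpha$;*
2. *$N^{\Theta(\log(1/\alpha)/\log C)}$, if $\max\{100,\log(1/\alpha)\}\le C\le1/(200\alpha)$;*
3. *between $N^{\Omega(\log(1/\alpha)/\log\log(1/\alpha))}$ and $N^{O(\log(1/\alpha))}$, if $C\ge30$ is fixed and $\alpha$ is sufficiently small in terms of $C$.*

*The constants in the exponents are absolute.*

For every positive span budget, then, no number of queries polynomial in $N$ and $1/\alpha$ achieves a constant factor. At span zero, the LLR achieves factor two from the prefixes of the text alone.

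## 5 Conclusion

Changing the detector can improve a span-based miss guarantee from nearly one to exponentially small. A projected score comes within $O(1/\alpha)$ of the best possible guarantee at twice the FPR. Further improvement requires off-path queries, with the tradeoff given by Theorems 3 and 4.

The lower bound is a worst-case, black-box statement. It uses very long texts and decoder states defined by large random tables, and it does not establish hardness for a particular trained model. We have not optimized its constants or run experiments. If the budget permits exact removal of the watermark, then $\beta^\star(\alpha)=1-\alpha$ and no detector helps. For constant $C$, a factor $\log\log(1/\alpha)$ in the query exponent remains open.

## A Proofs

### A.1 The reference detector and the upper bound

**Proof of Proposition 1.** Let $\sigma(t)=1/(1+e^{-t})$ and $N=(J+1)n$. Use bias $R/2$ at the first $Jn$ positions and bias $\delta$ at the last $n$.

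Put $\kappa=(\sigma(\delta-R)-1/2)/2>0$. Under any attack, each of the last $n$ tokens has conditional probability at least $1/2+2\kappa$ of being $+1$. Declare marked text if their fraction of $+1$ tokens is at least $1/2+\kappa$. By the Azuma–Hoeffding inequality, both errors of this *counting test* are at most $e^{-2\kappa^2n}$.

Now let the attack subtract $R$ from every bias. Up to a constant, the LLR is $\Lambda=\sum_t s_t\mathbf 1\{Y_t=+1\}$. Its mean under the attack minus its mean under $P$ is

$$
n\left[\frac{JR}{2}\left(\sigma(-R/2)-\frac12\right)+2\kappa\delta\right].
$$

Fix $J$ so that the bracket is negative, and let $\tau_0$ be the midpoint of the two means. Hoeffding's inequality shows that $\Lambda\ge\tau_0$ under $P$, and $\Lambda<\tau_0$ under the attack, each with probability $1-e^{-\Omega(N)}$. Thresholds at most $\tau_0$ therefore have large FPR, and all other thresholds have large miss probability. ∎

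**Proof of Lemma 2.** The sum of $g$ is continuous in $a$. It is at most one at $a=e^{-R}$ and at least one at $a=1$, so a valid $a$ exists. Since $g/q_x\in[a,e^Ra]$, the law $g$ is admissible.

For admissible $\widetilde q$, choose $c>0$ with $aq_x\le c\widetilde q\le e^Raq_x$. Where $\nu>g$, we have $g=e^Raq_x\ge c\widetilde q$. Where $\nu<g$, we have $g=aq_x\le c\widetilde q$. Hence

$$
c\sum_v\widetilde q(v)\left(\frac{\nu(v)}{g(v)}-1\right)
\le\sum_v g(v)\left(\frac{\nu(v)}{g(v)}-1\right)=0. \qquad ∎
$$

**Proof of Theorem 3.**

*Construction.* Set $w_0\equiv\alpha$ and $\nu_1=P$. Given $\nu_j$, define the following functions on texts:

$$
G_j=\Pi\nu_j,\qquad E_j=\frac{\nu_j}{G_j},\qquad
u_j=\frac{\alpha G_j}{bP},\qquad
w_j=\min\{1,\max\{\alpha,u_j\}\}.
$$

For $1\le j<k$ and each prefix $x$, including complete texts, let $\widehat\mu_j(x)$ be the average of $w_j$ over

$$
M=\left\lceil200N^2\alpha^{-2}\log(8kV^N/\alpha)\right\rceil
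$$

independent base-model completions of $x$. Define the next law by

$$
\nu_{j+1}(v\mid x)=
\frac{p_x(v)\widehat\mu_j(xv)}{\sum_{v'}p_x(v')\widehat\mu_j(xv')}.
$$

Each pair $(j,x)$ has its own independent random seed, sampled when first needed and then stored. Equivalently, all seeds are drawn in advance, independently of the text.

The verifier declares $y$ unmarked exactly when

$$
\overline E(y):=\frac1k\sum_{j=1}^kE_j(y)\ge\frac{\alpha^{1/k}}{10b}. \tag{2}
$$

*Miss probability.* For every value of the seeds and every attack $Q$, equation (1) gives $\mathbb E_Q\overline E\le1$. Markov's inequality proves part 1.

*Sampling accuracy.* Let $\mu_j(x)=\mathbb E_P[w_j\mid x]\ge\alpha$. Given the seeds of earlier levels, $w_j$ is a fixed function. Hoeffding's inequality gives

$$
\Pr\left(|\widehat\mu_j(x)-\mu_j(x)|>\frac{\alpha}{20N}\right)
\le\frac{\alpha}{4kV^N}.
$$

There are at most $2V^N$ prefixes. Except with probability $\alpha/2$, all estimates therefore have relative error at most $1/(20N)$. Fix seeds with this property. Then

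$$
\nu_{j+1}(v\mid x)\ge
\left(1-\frac1{10N}\right)p_x(v)\frac{\mu_j(xv)}{\mu_j(x)}.
$$

Multiplying along a text yields

$$
\nu_{j+1}\ge0.9\,\frac{Pw_j}{\mathbb E_Pw_j}. \tag{3}
$$

This also holds for $j=0$.

*False positives.* Suppose $\beta^\star(\alpha)\le b$, and let $\varphi$ be an optimal test. Since $G_j$ is an attack,

$$
\mathbb E_P[(1-\varphi)u_j]=\frac\alpha b\,\mathbb E_{G_j}[1-\varphi]\le\alpha. \tag{4}
$$

The pointwise bound $w_j\le\alpha+\varphi+(1-\varphi)u_j$ gives $\mathbb E_Pw_j\le3\alpha$, which also holds for $w_0$. By (3),

$$
E_j\ge\frac{0.3\,w_{j-1}}{b\,u_j}.
$$

Write $\overline u=k^{-1}\sum_j u_j$. Since $u_j\le w_j(1+u_j)$, telescoping and the arithmetic–geometric mean inequality give

$$
\prod_{j=1}^k\frac{w_{j-1}}{u_j}
\ge\frac{w_0}{w_k}\prod_{j=1}^k\frac1{1+u_j}
\ge\frac{\alpha}{(1+\overline u)^k}.
$$

A second use of that inequality gives $\overline E\ge0.3\alpha^{1/k}/(b(1+\overline u))$. Thus (2) holds whenever $\overline u\le2$. By (4),

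$$
P(\overline u>2)\le\mathbb E_P\varphi+\tfrac12\mathbb E_P[(1-\varphi)\overline u]\le\tfrac32\alpha.
$$

Adding the probability of inaccurate seeds proves part 2.

*Queries.* Let $t_j$ bound the queries needed to evaluate $\nu_j$, $G_j$, and $w_j$ on one text. We may take $t_1=N$, using only prefixes of that text. Level $j$ needs at most $N+NVM(N+t_{j-1})$ queries, so we may take $t_j=3NVM\,t_{j-1}$. For $k\le1/\alpha$, we have $3NVM=O(N^4V^2\alpha^{-3})$. Summing over $j$ proves part 3. ∎

### A.2 Routers

Let $T$ be an integer, sufficiently large in terms of $R$, and put

$$
H=T^4,\qquad n=T^{12},\qquad m=T^{31},\qquad\varepsilon=T^{-15}.
$$

A *word* $y=(y^1,\ldots,y^n)$ consists of $n$ blocks in $\{-1,+1\}^m$. It is *balanced* if every block has average in $[-\varepsilon,\varepsilon]$. A *node* is a sequence of fewer than $n$ blocks. A *table* $I$ assigns a position in $\{1,\ldots,m\}$ to each node. A random table has independent uniform entries.

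Given a table, a sign $\theta$, and an integer start $z\in[T^3,H/2]$, define

$$
S_0=z,\qquad S_i=S_{i-1}+\theta\,y^i\bigl(I(y^1,\ldots,y^{i-1})\bigr).
$$

The router outputs $f^\theta(y)=+$ if $y$ is balanced and the walk reaches $H$ within $n$ steps without first reaching $0$. Otherwise it outputs $-$.

**Lemma 6 (Steering a router).**

(a) *For a uniform word, $\gamma=\Pr(f^\theta(y)=+)$ depends on neither the table nor $\theta$, and $(z-1)/H\le\gamma\le z/H$.*

(b) *If every token has conditional probability at least $1/2$ of being $+1$, then $\Pr(f^-(y)=+)\le z/H$ for every table.*

(c) *For every table, some law on words with all conditional log-odds in $[0,2R]$ is within total variation $(1+\coth R)/z$ of the uniform law conditioned on $f^+(y)=+$.*

(d) *For a random table and an independent uniform word, the laws of the word given $f^+(y)=+$ and given $f^+(y)=-$ are within total variation $T^{-3}/(\gamma(1-\gamma))$.*

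**Proof.** (a) Balance is invariant under permuting or negating a block. The pairs consisting of a block's balance indicator and its step are therefore independent and identically distributed, with a law that depends on neither $I$ nor $\theta$. The steps are fair.

An unlimited fair walk reaches $H$ before $0$ with probability $z/H$, and its expected exit time is at most $H^2/4$. It has not exited after $n$ steps with probability at most $T^{-4}/4$. A uniform word is unbalanced with probability at most $2ne^{-T/2}\le T^{-4}/2$. These two losses sum to less than $1/H$.

(b) For $\theta=-$, each step has nonpositive mean given the earlier blocks. The walk stopped at $\{0,H\}$ is a nonnegative supermartingale, so it reaches $H$ with probability at most $z/H$.

(c) We use Doob's transform. Until the walk exits $(0,H)$, make the selected token of block $i$ equal to $+1$ with probability $(S_{i-1}+1)/(2S_{i-1})$. Draw all other tokens uniformly. The density relative to the uniform law telescopes to the final value of the stopped walk divided by $z$. On $\{f^+=+\}$, this density is the constant $H/z$. The distance from the required conditional law is therefore $1-\gamma H/z\le1/z$.

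The log-odds $\log((S+1)/(S-1))$ lie in $[0,2R]$ when $S\ge\coth R$. At the first visit below $\coth R$, the density of the history is less than $(\coth R)/z$, so such a visit has probability at most $(\coth R)/z$. Switching to uniform tokens after that visit gives the required law.

(d) Let $\psi(y)=\Pr_I(f^+(y)=+)$. Let $\psi_0$ be the probability that a fair walk from $z$ reaches $H$ before $0$ within $n$ steps. For fixed balanced $y$, the steps are independent with means in $[-\varepsilon,\varepsilon]$, so $|\psi(y)-\psi_0|\le n\varepsilon/2$. Including unbalanced words gives $\mathbb E|\psi-\psi_0|\le T^{-3}$, and hence $\mathbb E|\psi-\gamma|\le2T^{-3}$. The distance in question is

$$
\frac12\mathbb E\left|\frac\psi\gamma-\frac{1-\psi}{1-\gamma}\right|
=\frac{\mathbb E|\psi-\gamma|}{2\gamma(1-\gamma)}. \qquad ∎
$$

**Lemma 7 (Hiding the sign).** *For a random table, the transcripts of any algorithm making at most $T$ adaptive queries to $f^+$ or to $f^-$ are within total variation $1/T$.*

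**Proof.** We may assume that the algorithm is deterministic and queries only balanced words. We compare both routers with one oracle that does not depend on $\theta$.

When a query first visits a node $x$, let $c(x)$ be its next block. Sample the step $\xi(x)=\theta\,c(x)(I(x))$ first, and then sample $I(x)$ conditionally on that step. The mean of $\xi(x)$ has absolute value at most $\varepsilon$. Replacing every such step by a fair sign changes the experiment by at most $Tn\varepsilon/2=T^{-2}/2$ in total variation. In this modified experiment, independent fair signs $\xi(x)$ can be drawn in advance at all nodes.

For a word $y$, let $S^\circ$ be the walk from $z$ that adds $\xi(x)$ at each node along $y$. On a queried word, a true step can differ from $\xi(x)$ only where the word branches from the earlier query that first visited $x$. Each earlier query accounts for at most one such node. Thus, on every queried word,

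$$
|S_i-S_i^\circ|\le D:=2T\qquad\text{for all }i. \tag{5}
$$

Define $f^\circ(y)=+$ if $S^\circ$ reaches $H-D$ before $D$ within $n$ steps, and $f^\circ(y)=-$ otherwise. Call a word *bad* if either of the following occurs:

- **Return.** After first reaching $\{D,H-D\}$, the walk $S^\circ$ reaches the other point of this set before moving $2D$ outward from the first.
- **Delay.** The walk $S^\circ$ stays in $(-D,H+D)$ for all $n$ steps.

If a word is not bad, then $S^\circ$ either reaches $H+D$ before $D$, or reaches $-D$ before $H-D$. In both cases, (5) forces the router to agree with $f^\circ$. Run the algorithm against $f^\circ$. By induction on its queries, this run agrees with the modified experiment unless it queries a bad word.

To bound returns, reveal the signs level by level, only at nodes where $S^\circ$ has not yet reached $\{D,H-D\}$. These signs determine $f^\circ$ and hence all queries. The remaining signs are independent and fair. By gambler's ruin, each queried word returns with probability at most $2D/H$. The total probability is at most $4T^{-2}$.

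To bound delays, partition the nodes of a delayed query according to which query first visited them. Some part has at least $n/T$ nodes, and it is an initial segment of the new nodes of some query $j$. The first $n/T$ new signs of query $j$ then have all partial sums in $(-2H,2H)$. Given the signs along earlier queries, these new signs are independent and fair. The expected exit time from that interval is $4H^2$. Markov's inequality and a union bound over $j$ give probability at most $4H^2T^2/n=4T^{-2}$.

Each router's transcript is therefore within $8.5T^{-2}$ of the transcript for $f^\circ$. Finally, $17T^{-2}\le1/T$. ∎

We next show that these costs multiply. Define random functions on $j$-tuples of words by

$$
F_0^\theta\equiv\theta,\qquad
F_j^\theta(y,y')=F_{j-1,y}^{\,f^\theta(y)}(y'),
$$

where $f$ has a random table and each word $y$ has an independent copy $F_{j-1,y}$.

A *simulator* for a pair of random functions indexed by $\theta$ starts without knowing $\theta$. It may ask for $\theta$ once, while answering a query. Its answers must have exactly the correct law against every strategy that sees only those answers. It has *rate* $h$ if, for every randomized strategy,

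$$
\Pr(\text{it asks for }\theta)\le h\,\mathbb EK,
$$

where $K$ counts queries up to and including the one at which it asks, or all queries if it never asks.

**Lemma 8 (Multiplication of query costs).** *The pair $f^\pm$ has a simulator of rate $2/T$. The pair $F_j^\pm$ has a simulator of rate $(2/T)^j$.*

**Proof.** The first step is the coupling argument of [18, 19]. For a list $\omega$ of queries and answers, let $A_\theta(\omega)$ be the probability that $f^\theta$ agrees with it. Define

$$
c(\omega)=
\begin{cases}
\min\{A_+(\omega),A_-(\omega)\},&|\omega|=T,\\
\min_y\sum_{a\in\{+,-\}}c(\omega,y,a),&|\omega|<T.
\end{cases}
$$

Backward induction gives $c\le A_\theta$ for both signs. It also shows that $c(\varnothing)$ is the smallest overlap of the two transcript laws over deterministic $T$-query strategies. By Lemma 7, $c(\varnothing)\ge1-1/T$.

Set $W(\varnothing)=c(\varnothing)$ and, with $0/0=0$, set

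$$
W(\omega,y,a)=W(\omega)\frac{c(\omega,y,a)}{\sum_{a'}c(\omega,y,a')}.
$$

Then $W\le c$ and $\sum_aW(\omega,y,a)=W(\omega)$. Thus both $W$ and $A_\theta-W$ define answer rules, by taking ratios of successive values.

At the first query, the simulator chooses the rule $W$ with probability $W(\varnothing)$. Otherwise it asks for $\theta$ and uses $A_\theta-W$. At query $T+1$, it asks for $\theta$ if it has not yet done so, and continues with the conditional law of $f^\theta$ given the transcript. The answers have the correct law, and

$$
\Pr(\text{ask})\le\frac{\Pr(K\ge1)}T+\Pr(K>T)\le\frac2T\,\mathbb EK.
$$

For the second claim, $F_0$ has a simulator of rate one. To simulate $F_j$, keep one simulator for $f$ and an independent simulator for each $F_{j-1,y}$. Send a query $(y,y')$ to the copy indexed by $y$. When that copy asks for its sign, obtain it by querying the simulator for $f$ at $y$. The answers have the correct law: first replace the simulator for $f$ by the true function, then condition on that function and replace each copy.

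Stop the experiment when the simulator for $f$ asks for $\theta$. Until a given copy asks, everything outside it acts as a randomized querying strategy. By induction, the expected number of copies that ask is at most $(2/T)^{j-1}\mathbb EK$. This is the expected number of queries to the simulator for $f$, whose rate is $2/T$. ∎

### A.3 The lower bound and the query exponent

**Proof of Theorem 4.** Put $T=\lfloor N^{1/44}\rfloor$ and $B=N^{k/50}$. Here $o(1)$ denotes a quantity that tends to zero as $c_1\to\infty$, uniformly over the allowed $k,\alpha,N$. The hypotheses give

$$
\pi\le\tfrac12,\qquad \frac{k}{\pi T}=o(1),\qquad
(2/T)^kB\le\left(\frac{2(T+1)^{0.88}}T\right)^k=o(1). \tag{6}
$$

*The family.* Divide the text into words $Y_0,\ldots,Y_k$, each of length $T^{43}$, followed by a tail. For large $c_1$, the tail has at least $T^{43}$ tokens. Each word is read by a router, with a separate table for every possible sequence of earlier words. Router $0$ starts at $\lfloor H/128\rfloor$, and all others start at $\lfloor\pi H\rfloor$. Both starts lie in $[T^3,H/2]$.

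Set $\theta_0=+$. Router $j$ has sign $\theta_j$, and its output on $Y_j$ is $\theta_{j+1}$. The watermark bias is $R$ throughout the words. In the tail, it is $0$ if $\theta_{k+1}=+$ and $\delta$ otherwise. Each choice of tables gives one pair in the family. Within the words, the admissible log-odds are exactly $[0,2R]$.

By Lemma 6(a), the outputs are independent under $P$, with probabilities that do not depend on the tables. Write $\gamma_0$ for the probability of $+$ at router $0$, and $\gamma$ for that probability at later routers. For large $c_1$,

$$
\frac1{129}\le\gamma_0\le\frac1{128},\qquad
\pi-\frac2H\le\gamma\le\pi,\qquad
\gamma^k=(1-o(1))\,64\alpha. \tag{7}
$$

*A good test exists.* Given the tables, use the following rule. If every output is $+$, declare marked. If $\theta_{k+1}=+$ but some earlier output is $-$, declare unmarked. If $\theta_{k+1}=-$, apply the counting test from Proposition 1 to the tail.

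Both errors of the counting test are at most $e^{-2\kappa^2T^{43}}\le\alpha/2$, since $\alpha=\pi^k/64\ge T^{-T}/64$. The FPR is therefore at most $\gamma_0\gamma^k+\alpha/2\le\alpha$.

The second case of the rule requires $\theta_j=-$ and $\theta_{j+1}=+$ for some $1\le j\le k$. By Lemma 6(b), it has probability at most $k\pi$ under every attack. The miss probability is at most $k\pi+\alpha/2\le b$, proving part 1.

*Two laws that the verifier must distinguish.* For a sign $\theta$, define

$$
P_\theta=P(\,\cdot\mid\theta_1=\theta,\ \theta_2=\cdots=\theta_{k+1}=+).
$$

By (7), the event defining $P_-$ has probability $(1-\gamma_0)\gamma^k\ge50\alpha$. A verifier with FPR at most $2\alpha$ therefore satisfies, for every choice of tables,

$$
\Pr_{P_-}(\text{declare marked})\le0.04. \tag{8}
$$

Under $P_+$, each successive word is uniform conditioned on output $+$. This holds because the probability of the later required outputs does not depend on that word. Let an attack use the law in Lemma 6(c) at positive routers, uniform tokens at negative routers, and zero residual in the tail. Coupling the words in order shows that this attack $Q$ satisfies

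$$
\operatorname{TV}(Q,P_+)\le\frac{(k+1)(1+\coth R)}{T^3}=o(1). \tag{9}
$$

*The verifier cannot distinguish them.* In experiment $\theta$, draw all tables independently at random, draw $Y\sim P_\theta$, and run the verifier. The conditioning event has the same probability for all tables. The joint law is therefore that of independent tables and uniform text, conditioned on this event.

Queries inside the words have known answers. So do queries along $Y$, whose tail bias is zero in both experiments. Any other query reveals only the final output for some tuple of words $(x_0,\ldots,x_k)$. We generate the experiment as follows.

1. Draw the first table and $Y_0$ conditioned on output $\theta$. Below each $x_0\ne Y_0$ lies an independent copy of $F_k$. Answer its queries with a simulator from Lemma 8, supplying the first router's output on $x_0$ if that simulator asks.
2. Represent the router below $Y_0$, whose sign is $\theta$, by a simulator of rate $2/T$. Generate $Y_1$ by querying independent uniform words until one gives $+$. By Lemma 6(a), this produces the correct joint law and takes $1/\gamma$ queries in expectation.
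3. Below each $(Y_0,x_1)$ with $x_1\ne Y_1$, use an independent simulator for $F_{k-1}$. If it asks for its sign, query the simulator in step 2 at $x_1$.
4. Generate the tables below $(Y_0,Y_1)$, together with the rest of $Y$, from their conditional law. The sign there is $+$, so this law does not depend on $\theta$.

Couple the two experiments with the same random choices in steps 2–4 and the same simulator coins in step 1. By Lemma 6(d), their words $Y_0$ can be made equal except with probability $T^{-3}/(\gamma_0(1-\gamma_0))$. When these words agree, the verifier has the same view in both experiments unless a simulator in step 1 or step 2 asks for its sign.

The probability of such a request in step 1 is at most $(2/T)^kB$. The expected number of requests in step 3 is at most $(2/T)^{k-1}B$. The simulator in step 2 therefore asks with probability at most

$$
\frac2T\left(\frac1\gamma+(2/T)^{k-1}B\right).
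$$

By (6) and (7), the two views are within total variation

$$
\frac{T^{-3}}{\gamma_0(1-\gamma_0)}+\frac2{T\gamma}+2(2/T)^kB=o(1).
$$

Together with (8), this shows that some choice of tables has $\Pr_{P_+}(\text{declare marked})\le0.04+o(1)$. By (9), the corresponding attack causes a miss with probability at least $0.96-o(1)$. This is at least $0.9$ for large $c_1$, proving part 2. ∎

**Proof of Corollary 5.** Theorem 4 extends to $V>2$. Split the token $-1$ into $V-1$ equally likely copies, and let biases depend only on the underlying signs. The admissible log-odds of $+1$ are unchanged, so the proof of part 1 still applies. A verifier for the split pairs gives one for the binary pairs by choosing copies at random, with no more off-path queries.

Use $\delta=2R$. All choices below have $k\le1/\alpha$ and, in the lower bounds, $\pi\ge\alpha$. Thus $N\ge N_0\alpha^{-88}$ meets the length condition of Theorem 4. It also makes the query bound of Theorem 3 at most $N^{O(k)}$.

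Part 1 is Theorem 3 with $k=1$.

For part 2, put $\ell=\log(1/\alpha)/\log C\ge1$. Taking $k=\lceil2\ell\rceil$ gives $10\alpha^{-1/k}\le10\sqrt C\le C$, which proves the upper bound. For the lower bound, take $k=\max\{1,\lfloor\ell/4\rfloor\}\ge\ell/8$. If $k=1$, then $Cb=128\alpha C\le0.64$. Otherwise, $\alpha^{1/k}\le C^{-4}$ and $k\le C$, so $Cb\le128C^{-2}$. In both cases $Cb<0.9$, and Theorem 4 requires more than $N^{k/50}$ off-path queries.

For part 3, the choice $k=\lceil\log(1/\alpha)\rceil$ gives factor at most $10e<30$. For the lower bound, take

$$
k=\left\lfloor\frac{\log(1/\alpha)}{2\log\log(1/\alpha)}\right\rfloor.
$$

Then $b\le128/\log(1/\alpha)$, so $Cb<0.9$ for sufficiently small $\alpha$. ∎
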